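# Necessary and Sufficient Conditions of Linear Size for Robust Invariance of Interval Type-2 Takagi–Sugeno Large-Scale Systems with Neighbour Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies robust positively invariant (RPI) sets for $N$ coupled interval type-2 (IT2) Takagi–Sugeno (T-S) subsystems. The constraint and disturbance sets are symmetric and convex, and the measured premise variables are treated as free signals. Existing scalable designs give sufficient conditions. We give a condition that is necessary and sufficient for invariance with a positive robustness margin, provided that neighbours exchange messages at least once per sampling period, possibly with a one-step delay.

A linear program approximates, to any accuracy, the best margin of all nonlinear dynamic controllers with this information. When that margin is positive, a fine enough program yields a finite-memory, input-to-state stabilizing predictive controller. For bounded degree and bounded local data its size is linear in $N$, with a constant that grows very quickly as the accuracy is refined.

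Suppose that a centralized controller has a small margin $\delta$, that the coupling gains are bounded and that $N\ge\delta^{-2}$. Then, in the worst case, $\Theta(\delta^{-1}\log N)$ exchanges per period are necessary and sufficient to keep a positive margin, and $\Theta(\delta^{-1})$ on planar networks. Without messages, approximating the best margin is NP-hard.

## 1. Introduction

Robust model predictive control (MPC) keeps a plant within its constraints by means of an invariant set. For a single T-S system, such sets come from matrix inequalities [2] or from asymptotically exact polyhedral iterations [3]. These methods work in the whole state space, which is too large in a network.

Sarbaz, Zamani, Manthouri and Ibeas [1] therefore assign one ellipsoid and one fuzzy gain to each IT2 subsystem. Their main theorem offers bilinear matrix inequalities as a sufficient condition for invariance. The inequalities contain a factor $N$, and the shape matrices are chosen by trial. For linear networks, richer local sets are obtained by matrix inequalities [4] and by convex contract optimization [5]. Linear programs for controllers that communicate are given in [6]. All these conditions restrict the sets or the control laws, so their failure does not show that control is impossible.

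Another line of work shows that design becomes convex when information travels as fast as the coupling [7, 8]. It covers constrained linear systems on finite horizons [9] and localized linear controllers [10]. The cost of a limited communication range has been bounded for unconstrained linear-quadratic control [11, 12]. To our knowledge, no earlier condition for uncertain constrained networks on an infinite horizon is both complete and of linear size.

The contributions, under the assumptions of Section 2.2, are as follows.

1. A linear program of size $O(N)$ gives a necessary and sufficient condition for invariance with positive margin, on every graph of bounded degree. The competing controllers and invariant sets may have any form (Theorem 1).
2. The worst-case amount of communication needed to compete with centralized control is determined up to constants (Theorem 2).
3. Unless P = NP, no polynomial-time condition of this kind exists without messages (Theorem 3).
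4. The resulting controller is recursively feasible and input-to-state stable (ISS), with constants that do not involve $N$ (Theorem 4).

Several tools are borrowed. Scenario predictions come from min-max MPC [13], and nested information from [7, 8]. Feeding a truncation error back as a disturbance is used in system level synthesis [10], and splitting disturbances into amplitude layers appears in [14]. Averaging over neighbourhoods and lower bounds from graphs of large girth are known for local algorithms [15]. The hardness proof uses signalling in the sense of Witsenhausen; see [16] for earlier hardness results.

Section 2 fixes the model and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Definitions and lemmas

The symbol $\|\cdot\|$ denotes the maximum norm and its induced norm. Let $G$ be an undirected graph on $\{1,\dots,N\}$. For an integer $R\ge1$ define the cones

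$$
\begin{aligned}
P_i(k)&=\{(j,t):0\le t\le k,\ \operatorname{dist}(i,j)\le R(k-t)\},\\
C_i(k)&=\{(j,t):0\le t\le k,\ \operatorname{dist}(i,j)< R(k-t+1)\}.
\end{aligned}\tag{1}
$$

The triangle inequality gives the first lemma.

*Lemma 1:* We have $P_i(k)\subseteq C_i(k)\subseteq P_i(k+1)$, and $P_j(k)\subseteq P_i(k+1)$ for neighbours $i,j$. If $(j,t)$ belongs to $P_i(k)$ or $C_i(k)$, then $P_j(t)$ is contained in the same cone.

*Definition 1:* An $(R,\pi)$-partition is a random partition of the nodes whose parts have diameter less than $R$ in $G$, and which separates the ends of each edge with probability at most $\pi$.

*Lemma 2 [17, 18]:* There is an absolute constant $c$ such that, for every $R\ge1$, every graph has an $(R,c\ln(N+1)/R)$-partition and every planar graph has an $(R,c/R)$-partition.

*Lemma 3 [19, 20]:* For every $\kappa\ge3$ there is a cubic graph of girth at least $\kappa$ with at most $2^{\kappa+1}$ vertices. Every cubic graph has a signing of its edges whose signed adjacency matrix has all eigenvalues at most $2\sqrt2$.

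### 2.2 System description

Subsystem $i$ has $r_i$ rules with consequents $(A_i^l,B_i^l,E_i^l)$. Write $A_i(w)=\sum_lw^lA_i^l$, and likewise for $B_i$ and $E_i$. The model is

$$
x_i^+=A_i(w_i)x_i+B_i(w_i)u_i+E_i(w_i)d_i+\sum_{j\ne i}g_{ij}x_j+e_i .\tag{2}
$$

The plant of [1] has $e_i=0$; this term serves to measure robustness. The premise $z_i$ is measured. The weights are unknown and lie in the nonempty footprint

$$
W_i(z_i)=\Big\{w\ge0:\ \sum_lw^l=1,\ \ \underline w_i^l(z_i)\le w^l\le\overline w_i^l(z_i)\Big\}.
$$

Nodes $i,j$ are neighbours in $G$ if $g_{ij}\neq0$ or $g_{ji}\ne0$.

*Assumption 1:* The initial sets, state constraints and input constraints $X_i^0\subseteq X_i\subseteq[-1,1]^{n_i}$ and $U_i$ are polytopes. The disturbance sets $D_i$ are compact and convex. All these sets are symmetric about the origin. The premises $z_i(k)$ may vary arbitrarily in given sets $Z_i$.

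The bound on $X_i$ is a choice of units. If $z_i$ is a function of the state, our controllers remain valid, but necessity refers to the model with free premises.

Fix $L\ge1$ and $\gamma$ such that $\|A_i^lx+B_i^lu+E_i^ld\|\le L$ on $X_i\times U_i\times D_i$ and $\sum_j\|g_{ij}\|\le\gamma$. The *local bounds* are $L$, $\gamma$, and upper bounds on the degree, the local dimensions, the rule counts and the numbers of faces of the polytopes.

*Definition 2:* A controller has *class $R$* if $u_i(k)$ is an arbitrary function of the measurements $(x_j(t),z_j(t))$, $(j,t)\in C_i(k)$. In class $0$, each subsystem sees only its own history. In class $\infty$, it sees the history of the whole network.

Class $R$ corresponds to $R$ exchanges with neighbours per period, the last of them after the input is applied. In class 1, all messages are thus at least one step old.

*Definition 3:* A controller has *margin* $\delta\ge0$ if $x_i(k)\in X_i$ and $u_i(k)\in U_i$ for all $i,k$. This must hold for all $x_i(0)\in X_i^0$, all premises, all $w_i\in W_i(z_i)$, all $d_i\in D_i$ and all $\|e_i\|\le\delta$. Let $\delta_R$ be the supremum of the margins in class $R$, or $-\infty$ if there are none.

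Equivalently, there is an RPI set of pairs (plant state, controller memory) that contains the initial pairs and respects the constraints. Indeed, the reachable set is such a set.

### 2.3 Model predictive control

Predictions are indexed by the uncertainty. The *records* of subsystem $j$ are

$$
\omega_j(0)=(z_j(0),x_j(0)),\qquad \omega_j(t)=(z_j(t),w_j(t-1),d_j(t-1),e_j(t-1)),\quad t\ge1 .
$$

They are *$\sigma$-admissible* if their entries lie in the sets of Definition 3 with $\delta=\sigma$. We call $x_j(0),d_j,e_j$ the additive entries.

Write $|x_j(0)|$ for the gauge of $X_j^0$ and $|d_j|$ for the gauge of $D_j$. For $\sigma>0$, the *size* of a record is $|x_j(0)|$ if $t=0$, and $\max\{|d_j|,\|e_j\|/\sigma\}$ otherwise.

*Lemma 4:* Let $R\ge1$. Suppose that the inputs come from a controller of class $R$, or that each $u_i(t)$ depends only on the records in $C_i(t)$. Then $x_i(t)$ depends only on the records in $P_i(t)$, and $u_i(t)$ only on those in $C_i(t)$.

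*Proof:* Use induction on $t$. A measurement at $(j,t')\in C_i(t)$ depends on records in $P_j(t')\subseteq C_i(t)$, which gives the claim for $u_i(t)$. The state $x_i(t+1)$ is determined by $\omega_i(t+1)$, $u_i(t)$ and the states of $i$ and its neighbours at time $t$. Lemma 1 completes the step. ∎

*Definition 4:* A *plan* of horizon $T$ and margin $\sigma$ consists of inputs $\nu_i(t;\omega)\in U_i$, $0\le t<T$, depending only on the records in $C_i(t)$. The states $\xi_i(t;\omega)$, $0\le t\le T$, generated by (2) must lie in $X_i$ for every $\sigma$-admissible $\omega$.

To make the problem finite, fix $\theta>0$ and put $h=\theta/(4r_iL)$. Round the lower and upper memberships outward to multiples of $h$. A *cell* $s$ is a set of premises with the same rounded bounds; choose $z_s$ in each cell. Let $\mathcal W_{is}$ be the vertex set of the rounded footprint. Let $\mathcal D_i$ be the vertex set of a polytope between $D_i$ and $(1+\theta/(2L))D_i$. The sizes of these tables can be bounded in terms of $\theta$ and the local bounds.

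For each $(w,d)\in\mathcal W_{is}\times\mathcal D_i$ there is $(w',d')\in W_i(z_s)\times D_i$ such that

$$
\|A_i(w-w')x+B_i(w-w')u+E_i(w)d-E_i(w')d'\|\le\theta\quad\text{on }X_i\times U_i.\tag{3}
$$

To see this, take $d'=d/(1+\theta/(2L))$, which costs at most $\theta/2$. Then clip $w$ to the true bounds and restore its sum. This moves $w$ by at most $2r_ih$ in the 1-norm and costs at most $\theta/2$ more.

A *scenario* $\lambda$ is an array of records for $0\le t\le T$ in which:

- each premise is some $z_s$;
- $x_j(0)$ is a vertex of $X_j^0$;
- $w_j(t)\in\mathcal W_{js}$ for the cell $s$ at $(j,t)$, and $d_j(t)\in\mathcal D_j$;
- $e_j(t)=\sigma\bar e$ with $\bar e\in\{\pm1\}^{n_j}$.

Scenarios are labelled by $\bar e$, so the set of labels does not depend on $\sigma$.

## 3. Main results

### 3.1 Robust positively invariant set

Introduce one vector variable $\nu_i(t;\lambda)$ for each $i$, each $t<T$ and each restriction of a scenario to $C_i(t)$. The states $\xi_i(t;\lambda)$ generated by (2) are affine in these variables and in $\sigma$. Hence

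$$
\max\ \sigma\ge0\quad\text{s.t.}\quad\nu_i(t;\lambda)\in U_i\ \ (t<T),\quad\xi_i(t;\lambda)\in X_i\ \ (t\le T)\quad\text{for all }i,\lambda\tag{4}
$$

is a linear program. Its value is $\sigma^*$, with $\sigma^*=-\infty$ if it is infeasible.

A feasible point with $\sigma>0$ is extended to all $\sigma$-admissible records in two steps.

First, replace each premise by the representative of its cell. By a fixed local rule, replace each $x_j(0),w_j(t),d_j(t),e_j(t)$ by an independent random table entry with that mean. Let $\bar\nu_i(t;\omega)$ be the expectation of $\nu_i(t;\lambda)$. This is a zero-order T-S system with product inference.

Second, for $0<\tau\le1$, form $\omega^\tau$ as follows. In each record of size at least $\tau$, divide the additive entries by that size. In every other record, set them to zero. Let $-\omega$ denote negation of the additive entries, and put

$$
\nu_i^\sharp(t;\omega)=\frac12\int_0^1\big[\bar\nu_i(t;\omega^\tau)-\bar\nu_i(t;-\omega^\tau)\big]\,d\tau .\tag{5}
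$$

The integrand is piecewise constant.

*Lemma 5:* $\nu^\sharp$ is a plan of margin $\sigma$. If all records up to time $t$ have size at most $\rho$, its inputs and states at time $t$ lie in $\rho U_i$ and $\rho X_i$.

The controller runs $T$ staggered copies of this plan on estimated records $\hat\omega$, with $\hat\omega_i(0)=(z_i(0),x_i(0))$. Copy $m\in\mathbb Z$ is *alive* at time $k$ if $k-T<m\le k$. A copy with $m\le0$ starts at time 0 from $x(0)$. A copy with $m\ge1$ starts at time $m$ with the initial records $(z_j(m),0)$. After its start, each copy reads $\hat\omega$.

Let $\xi_i^m(k)$ and $\nu_i^m(k)$ be the state and input of copy $m$. The control law is

$$
u_i(k)=\frac1T\sum_{m=k-T+1}^{k}\nu_i^m(k).\tag{6}
$$

For $k\ge1$, subsystem $i$ takes for $\hat\omega_i(k)$ a $\sigma$-admissible record of least size that has the measured premise and satisfies

$$
x_i(k)=\frac1T\sum_{m=k-T+1}^{k}\xi_i^m(k).\tag{7}
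$$

The memory consists of the records of the last $T$ instants, or of all instants so far if there are fewer. Let $\Omega$ be the set of pairs (state, $\sigma$-admissible memory) that satisfy (7) for every $i$.

**Theorem 1:** *Let Assumption 1 hold, and let $1\le R<\infty$, $T\ge2$ and $\theta>0$.*

*(i) If some controller of class $R$ has margin $\delta\ge\theta$, then $\sigma^*\ge\delta-\theta$.*

*(ii) If (4) has a feasible point with $\sigma>1/T$, then (6)–(7) is a controller of class $R$ with margin $\sigma-1/T$. The set $\Omega$ is RPI for this margin.*

*(iii) Program (4) has at most $c'N$ variables and constraints, where $c'$ depends only on $R,T,\theta$ and the local bounds.*

*In particular, with $\theta=1/T$, we have $\delta_R>0$ if and only if $\sigma^*>1/T$ for some $T$. Whenever $\delta_R>2/T$, an optimal point gives a controller with margin at least $\delta_R-2/T$.*

**Proof** of Lemma 5 and Theorem 1. See Appendix A.

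*Remark 1:* The controllers of [1] have class 0, which is contained in class 1. Suppose that such a controller keeps local ellipsoids invariant with a positive margin and respects the input bounds. Then (4) succeeds for large $T$, with any $X_i^0$ inside and any $X_i$ around those ellipsoids. Conversely, $\sigma^*<\delta-\theta$ with $\delta\geq\theta$ excludes margin $\delta$ for every controller without messages.

We compare with the conclusion of [1, Theorem 1] because its printed inequalities do not imply local invariance. In its notation, take two scalar subsystems with zero $A,B,E$ and zero gains. Let $g_{12}=g_{21}=0.1$, $P_i=1$, $\lambda_i=1/2$, $a=\alpha=4$, $\xi_1=1$ and $\xi_2=400$. The inequalities hold, yet $x_2=20$ gives $x_1^+=2\notin[-1,1]$.

*Remark 2:* Theorem 1 also produces controllers without messages. Move each term $g_{ij}x_j$, $x_j\in X_j$, into the disturbance of subsystem $i$, so that $G$ has no edges. The condition is then only sufficient for the original network.

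*Remark 3:* For fixed $R,T,\theta$ and local bounds, and rational tables and data, (4) is solvable in polynomial time. However, $c'$ is exponential in the number of points in a cone. The theorem settles the dependence on $N$; it does not make high accuracy cheap.

### 3.2 The required amount of communication

**Theorem 2:** *Let Assumption 1 hold.*

*(i) Suppose that $G$ has an $(R,\pi)$-partition and that a centralized controller has margin $\delta\ge2\gamma\pi$. Then some controller of class $R$ has margin $\delta-2\gamma\pi$. The loss is thus $O(\gamma\ln(N+1)/R)$ in general and $O(\gamma/R)$ on planar graphs.*

*(ii) For all integers $\ell\ge1$ and $\kappa\ge5$ there is a network with $N\le5\ell2^\kappa$ such that*

$$\delta_\infty\ge\frac1{300\ell},\qquad\delta_R=-\infty\quad\text{for }1\le R\le(\ell+1)(\kappa-4)/2 .$$

*There is also a path with the same bound on $\delta_\infty$ and with $\delta_R=-\infty$ for $1\le R\le\ell$. These networks have one rule per subsystem and absolute local bounds.*

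**Proof.** See Appendix B.

For small $\delta$ and $N\ge\delta^{-2}$, take $\ell=\lfloor1/(300\delta)\rfloor$ and $\kappa=\lfloor\log_2(N/(5\ell))\rfloor$, and add isolated nodes. This gives the orders $\delta^{-1}\log N$ and $\delta^{-1}$ stated in the abstract.

*Corollary 1:* For planar networks with fixed local bounds and each $\varepsilon>0$, one program (4) of size $O(N)$ gives a controller with margin at least $\delta_\infty-\varepsilon$ whenever $\delta_\infty>\varepsilon$.

*Proof:* Choose $R$ so that the loss in Theorem 2(i) is at most $\varepsilon/2$. Apply Theorem 1 with $T=\max\{2,\lceil4/\varepsilon\rceil\}$ and $\theta=1/T$. ∎

The restriction $R\ge1$ in Theorem 1 cannot be removed unless P = NP.

**Theorem 3:** *It is NP-hard to distinguish $\delta_0\ge10^{-4}$ from $\delta_0=-\infty$, even with one rule per subsystem and absolute local bounds.*

**Proof.** See Appendix C.

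### 3.3 Control algorithm

**Algorithm**

**Step 1 (offline):** Choose $R,T,\theta$ and solve (4). Continue if $\sigma^*>1/T$.

**Step 2:** Subsystem $i$ measures $x_i(k),z_i(k)$ and finds its record from (7).

**Step 3:** It exchanges records with its neighbours $R-1$ times and applies (6). It then exchanges once more, discards expired records and returns to Step 2.

For fixed parameters and local bounds, the online problem of each subsystem has a size independent of $N$. No terminal set is needed, because (7) hands the state of the expiring prediction to the remaining ones as a small perturbation.

**Theorem 4:** *In Theorem 1(ii), let $e=0$ and $\mu=1/(\sigma T)<1$. Then Step 2 is feasible at all times, and*

$$
x_i(k)\in\rho_kX_i,\quad u_i(k)\in\rho_kU_i,\qquad
\rho_k=\max\Big\{\mu^{\lfloor k/T\rfloor}\max_j|x_j(0)|,\ \sup_{j,t}|d_j(t)|\Big\}.\tag{8}
$$

*Thus the plant state is ISS on $\prod_iX_i^0$, with respect to the gauges of $X_j^0$ and $D_j$.*

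*Proof:* Feasibility is part of Theorem 1(ii). Let $\bar d=\sup_{j,t}|d_j(t)|$, and let $a(k)$ be the largest size of an estimated record at time $k$.

Apply (A.2) with $\rho$ equal to the maximum of $\bar d$ and the $a(t)$ with $k-T<t\le k$, $t\geq0$. For $e=0$, the record constructed in (A.1) satisfies

$$
\frac{\|\hat e\|}{\sigma}\le\frac{\rho(1-\sigma)}{\sigma(T-1)}\le\mu\rho ,
$$

because $\sigma T\ge1$. The selected record has least size, so $a(k+1)\le\max\{\bar d,\mu\rho\}$. Induction gives

$$a(k)\le\max\{\bar d,\ \mu^{\lceil k/T\rceil}a(0)\}.$$

The copies alive at time $k$ have read only records from times $t>k-T$, and for these $\lceil t/T\rceil\ge\lfloor k/T\rfloor$. Lemma 5, (6) and (7) now give (8). ∎

## 4. Numerical example

Both examples are solved by hand and have $X_i^0=\{0\}$.

*Example 1:* Consider a ring of $N\ge4$ subsystems with states $(s_i,p_i)$ and two rules:

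$$
s_i^+=(w_i^1+2w_i^2)s_i+u_i+2p_{i-1}+d_i,\qquad p_i^+=s_i .
$$

The footprint is $|w_i^2-z_i|\le0.05$ with $z_i\in[0,1]$. The bounds are $|s_i|,|p_i|\le0.5$, $|u_i|\le2$ and $|d_i|\le0.1$.

No controller without messages is safe. Compare two runs that differ only in $d_1(0)=\pm0.1$. For $0\le j\le3$, subsystem $j+1$ first sees a difference at time $2j+1$, when its two values of $s$ differ by $0.2\cdot2^j$. For $j=3$ this exceeds the width of the constraint. In particular, no design of the type in [1] exists.

Now use the class 1 law $u_i(k)=-(1+z_i(k))s_i(k)-2s_{i-1}(k-1)$, with $s_i(-1)=0$. Let $\delta=0.09$. If $|s_j|\le0.4$ so far, then

$$
|s_i^+|\le0.05\cdot0.4+0.1+3\delta=0.39,\qquad|p_i^+|\le0.49,\qquad|u_i|\le1.6 .
$$

Hence $\delta_1\ge0.09$ for every $N$. By Theorem 1, program (4) succeeds with $T=25$ and $\theta=1/25$.

*Example 2:* Consider the scalar chain $x_1^+=e_1$, $x_i^+=x_{i-1}+e_i$, with $|x_i|\le1$ and $N\ge T$. Here $\sigma^*=1/T$, while $\delta_R=1/N$. Letting $N$ grow shows that the loss $1/T$ in Theorem 1(ii) cannot be reduced.

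## 5. Conclusion

Under Assumption 1, one delayed exchange per period is enough for robust invariance with positive margin to be characterized by linear programs of size linear in $N$, for bounded local data and fixed accuracy. The corresponding problem without messages is NP-hard. More exchanges approach centralized control at a rate that is optimal in the worst case. Smaller constants, and necessary conditions that use the dependence of the premises on the state, are left open.

## Appendix A

**Proof of Lemma 5.** The random entries of record $(i,t+1)$ are independent of each other and of $\xi(t;\lambda)$ and $\nu(t;\lambda)$. Taking expectations in (2) therefore shows that $\mathbb E\,\xi$ is the trajectory generated by $\omega$ and $\bar\nu$. Convexity preserves the constraints.

The distribution of the record at $(j,t)$ depends only on $\omega_j(t)$ and $z_j(t-1)$. A cone that contains $(j,t)$ also contains the earlier points of node $j$. So $\bar\nu$ is a plan.

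The arrays $\pm\omega^\tau$ are $\sigma$-admissible. They have the same premises and weights as $\omega$, and they are formed record by record. The additive entries of $\omega^\tau$ integrate to those of $\omega$.

For fixed weights, (2) is linear in the state, the input and the additive entries. The states generated by $\nu^\sharp$ are thus given by formula (5) with states in place of inputs. By symmetry and convexity, half the integrand lies in $U_i$, respectively $X_i$. It vanishes for $\tau>\rho$, since then $\omega^\tau$ and $-\omega^\tau$ agree up to time $t$. Both claims follow. ∎

**Proof of Theorem 1(i).** Put $\sigma=\delta-\theta$ and run the given controller on each scenario. Suppose that the constraints have held so far. By (3), the next step is also a step of the true model, with premise $z_s$, entries $w',d'$ and a perturbation of norm at most $\sigma+\theta=\delta$. So the constraints continue to hold.

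The proof of Lemma 4 applies to scenarios and shows that $u_i(t)$ depends only on the restriction to $C_i(t)$. These inputs form a feasible point of (4).

**Proof of (ii).** At $k=0$ every copy has state $x(0)$, so (7) holds. Suppose that it holds at time $k$ with $\sigma$-admissible records. By Lemma 5 and convexity, $x_i(k)\in X_i$ and $u_i(k)\in U_i$.

Let $(w,d,e)$ be the true uncertainty of subsystem $i$ in this step, with $\|e\|\le\sigma-1/T$. Try a new record with entries $(w,d,\hat e)$. The only point of $P_i(k+1)$ at time $k+1$ is $(i,k+1)$. Hence the choices of the other subsystems at time $k+1$ do not affect equation (7) for $i$.

Average (2) over the copies alive at time $k$, and use (6) and (7). This gives

$$
\frac1T\sum_{m=k-T+1}^{k}\xi_i^m(k+1)=x_i(k+1)-e+\hat e .
$$

Copy $k-T+1$ now expires. Write its state as $\zeta+\hat e$, where $\zeta$ does not depend on $\hat e$. The new copy has state zero. So (7) holds at time $k+1$ exactly when $\hat e-(\zeta+\hat e)/T=e$, that is, when

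$$
\hat e=\frac{Te+\zeta}{T-1}.\tag{A.1}
$$

Let $\rho\le1$ bound $|d|$ and the sizes of the records read by the expiring copy up to time $k$. By Lemma 5, $\zeta+e'\in\rho X_i$ for every $\|e'\|\le\rho\sigma$. Since $X_i$ lies in the unit cube,

$$
\|\zeta\|\le\rho(1-\sigma).\tag{A.2}
$$

With $\rho=1$ we obtain

$$\|\hat e\|\le\frac{(T\sigma-1)+(1-\sigma)}{T-1}=\sigma .$$

Thus an admissible record exists. The right side of (7) is continuous in the entries $(w,d,\hat e)$ of the new record, so a record of least size exists by compactness. Ties are broken by a fixed rule. This proves that $\Omega$ is invariant and that the margin is $\sigma-1/T$.

It remains to check the information pattern. The record $\hat\omega_i(k)$ is determined by the measurement at $(i,k)$ and earlier records in $P_i(k)$. By Lemma 1 and induction, it is a function of the measurements in $P_i(k)$. The input (6) uses records in $C_i(k)$. By Lemma 1 again, it is a function of the measurements in $C_i(k)$.

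**Proof of (iii).** Let $K$ bound the number of possible scenario records at one point. Let $b$ bound the number of nodes in a ball of radius $RT$. By Lemma 4, each variable or constraint of subsystem $i$ at time $t$ is indexed by a restriction to $C_i(t)$ with $t<T$, or to $P_i(t)$ with $t\le T$. There are at most $K^{(T+1)b}$ such restrictions. Summing over $i$ and $t$ gives the bound.

The final assertions follow from (i) and (ii). ∎

## Appendix B

**Proof of Theorem 2(i).** For a set $S$ of nodes, let $\phi_S$ be the probability that $S$ is a part. Then $\sum_{S\ni i}\phi_S=1$.

For each $S$ with $\phi_S>0$, simulate the whole network under the centralized controller. Nodes in $S$ read estimated $\delta$-admissible records. The other nodes read fixed admissible records with zero additive entries. Call the simulated states and inputs $\xi^S$ and $\nu^S$. They satisfy the constraints and depend only on the records of $S$.

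We apply the input below and maintain the identity beside it:

$$
u_i=\sum_{S\ni i}\phi_S\nu_i^S,\qquad x_i=\sum_{S\ni i}\phi_S\xi_i^S .\tag{B.1}
$$

The identity holds at time 0 with the true initial records. If the true uncertainty is $(w,d,e)$, the identity is preserved by the record with entries $(w,d,\hat e)$, where

$$
\hat e=e+\sum_jg_{ij}\Big(\sum_{S\ni j}\phi_S\xi_j^S-\sum_{S\ni i}\phi_S\xi_j^S\Big).
$$

The sets containing exactly one of two neighbours have total weight at most $2\pi$. Hence $\|\hat e\|\le\|e\|+2\gamma\pi\le\delta$.

Subsystem $i$ can therefore always select an admissible record that preserves (B.1). Convexity then gives the constraints.

The selection uses the current measurement of $i$ and earlier records at distance less than $R$. These lie in $P_i(k)$. The input uses current and earlier records at distance less than $R$, which lie in $C_i(k)$. As in Appendix A, the controller has class $R$.

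**Proof of (ii).** Take a signed cubic graph $H$ from Lemma 3. For each edge $a=uv$, choose $\epsilon_{ua},\epsilon_{va}\in\{\pm1\}$ so that the sign of $a$ is $-\epsilon_{ua}\epsilon_{va}$. Define $(Mf)_v=\sum_{a\ni v}\epsilon_{va}f_a$. Then

$$\|M^Th\|_2^2\ge(3-2\sqrt2)\|h\|_2^2 .$$

If $h$ has entries in $\{0,\pm1\}$, the entries of $M^Th$ have modulus at most 2. So $\|M^Th\|_1\ge\|h\|_1/12$ for such $h$. For general $h$, both 1-norms are the integrals over $\tau>0$ of their values at $\operatorname{sign}(h)\mathbf 1_{|h|>\tau}$, so the inequality persists. Comparing support functions shows that

$$
\text{for every } s \text{ there is } f \text{ with } Mf=s,\quad\|f\|\le12\|s\|.\tag{B.2}
$$

*The network.* Put $\delta=1/(300\ell)$ and $\eta=1/16$. Replace each edge $a$ by a path with $\ell$ interior nodes $(a,1),\dots,(a,\ell)$. An interior node has dynamics

$$
p_{a,t}^+=u_{a,t},\qquad q_{a,t}^+=p_{a,t}-p_{a,t-1},
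$$

except that $q_{a,1}^+=0$. A vertex $v$ of $H$ has dynamics

$$
s_v^+=d_v,\qquad\tilde s_v^+=s_v,\qquad y_v^+=\tilde s_v-\sum_{a\ni v}\epsilon_{va}p_{a,v},
$$

where $p_{a,v}$ belongs to the interior node of $a$ next to $v$. The bounds are $|d_v|\le\eta$ and $|q|,|y|\le5\delta$. All other states and all inputs are bounded by 1, and the initial state is zero. There are at most $5\ell2^\kappa$ nodes.

*Centralized control.* Choose $f$ from (B.2) for the current $s$, and set $u_{a,t}=f_a$. With perturbations of norm at most $\delta$, we have

$$|p|\le12(\eta+\delta)+\delta<1,\qquad|q|\le3\delta,\qquad|y|\le5\delta .$$

So $\delta_\infty\ge\delta$.

*Class $R$.* Suppose that a controller of class $R$ has margin 0. Take $e=0$ and $d(0)=s$, and let $f_a(s)$ be the input of node $(a,1)$ at time 1. The constraints at time 3 imply

$$
|s_v-(Mf(s))_v|\le5\delta+15\delta(\ell-1)\le1/20<\eta .\tag{B.3}
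$$

Put $r=\lfloor R/(\ell+1)\rfloor+1$. Then $2r+1<\kappa$, so every ball of radius $r$ in $H$ induces a tree. On the ball about $v$, choose signs $h^v$ with $h^v_v=1$ such that $M^Th^v$ vanishes on every edge of the ball. Extend $h^v$ by zero.

Let $a=uv$, with $(a,1)$ next to $u$. The function $f_a$ depends only on $s$ in the ball of radius $r-1$ about $u$. This ball together with $v$ is connected and lies in both balls of radius $r$ about $u$ and $v$. Therefore $h^v=-\epsilon_{ua}\epsilon_{va}h^u$ on it.

For the odd part $F_a(s)=(f_a(s)-f_a(-s))/2$, this gives

$$
\epsilon_{ua}F_a(\eta h^u)+\epsilon_{va}F_a(\eta h^v)=0 .
$$

But (B.3), applied to $s=\pm\eta h^v$, gives $\sum_{a\ni v}\epsilon_{va}F_a(\eta h^v)>0$ for every $v$. Summing over $v$ yields a contradiction.

*The path.* Use one node with states $(s,\tilde s)$, followed by $\ell$ interior nodes, now with $q_1^+=p_1-\tilde s$. The centralized law $u_t=s$ has margin $\delta$. Safety requires $|u_\ell(1)-s(1)|\le5\delta\ell<\eta$. If $R\le\ell$, then $u_\ell(1)$ does not depend on $s(1)=\pm\eta$, which is impossible. ∎

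## Appendix C

**Proof of Theorem 3.** Satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences of each variable [21]. For each variable, create three subsystems.

- A *sender* has $s^+=d$, $s_1^+=s$, $s_2^+=s_1$, $s_3^+=s_2$ and $(p,q)^+=u$, with $|d|\le0.2$.
- A *receiver* has $(\tilde p,\tilde q)^+=(p,q)+d'$ and $v^+=u'$, with $\|d'\|_2\le0.1$.
- A *checker* has $o^+=s_3-v$, with $|o|\le0.15$.

A positive literal reads the channel $p$ of its sender, and a negative literal reads $q$. Each clause is a scalar subsystem whose next state $y^+$ is the sum of its three channels, with $|y|\le0.21$. All other states are bounded by 1, all inputs by $1/2$, and the initial state is zero. The degree is at most 6.

*Satisfiable formulas.* Let $\delta=10^{-4}$, and let $\operatorname{sgn}$ take values $\pm1$. Each sender puts $0.102\operatorname{sgn}s$ on the channel of its false literal and zero on the other. The receiver applies $0.1$ times the sign of its noisy copy of that channel.

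Since $0.102>0.1+2\delta$, the sign is transmitted correctly. Hence $|o|\le0.1+6\delta$. This bound also holds before the first signal arrives, when $|s_3|\le2\delta$. Each clause has at most two false literals, so $|y|\le0.204+4\delta$. The other constraints hold as well, and $\delta_0\ge\delta$.

*Safe controllers.* Conversely, suppose that a controller of class 0 has margin 0, and take $e=0$. For each sender, let $(\Delta p,\Delta q)$ be the difference between its inputs at time 1 for $s(1)=0.2$ and for $s(1)=-0.2$.

Suppose that $\|(\Delta p,\Delta q)\|_2\le0.2$. The noises $d'(2)=\mp(\Delta p,\Delta q)/2$, with zero noise earlier, then give the receiver identical histories up to time 3. So $v(4)$ is the same in both runs, and the two values of $o(5)$ differ by $0.4$. This violates the checker's constraint.

It follows that $\max\{|\Delta p|,|\Delta q|\}>0.1\sqrt2$. Declare the variable false if $|\Delta p|\ge|\Delta q|$, and true otherwise. The channel of each false literal then varies by more than $0.1\sqrt2$.

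The senders' disturbances can be chosen independently. In a clause with three false literals, $y(3)$ would therefore vary by more than $0.3\sqrt2>0.42$, which is impossible. Hence the assignment satisfies the formula. ∎
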